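# Adversarial Contamination Meets Carleman's Criterion: Minimax Rates for Sparse Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse generalized linear models in which an adversary shifts the natural parameters of a fraction $\epsilon$ of the responses. The cost of this contamination depends on the response family, and we determine it for every log-concave exponential family on $\mathbb Z$ or $\mathbb R$. Let $r=\sqrt{s\log(ep/s)/n}$ be the uncontaminated rate and fix $\gamma\in(0,1)$. For $\epsilon$ between $r^{1-\gamma}$ and a small constant, the minimax error has order $\epsilon/\omega(\log(1/r))$, where $\omega$ is a partial sum of an explicit Carleman-type series. Consistency under a small fixed contamination fraction is therefore possible exactly when the series diverges. It holds for Poisson regression and for every continuous log-concave family, and it fails for the discrete Gaussian. For Conway–Maxwell–Poisson regression it holds if and only if the dispersion exponent is at most 2. A two-stage iterative hard thresholding algorithm attains the rate up to a factor $\sqrt{\log(e/\epsilon)}$, and hence is optimal at a fixed contamination fraction.

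## 1 Introduction

An outlier is often a response of the usual kind generated with the wrong parameter, such as a count recorded over the wrong exposure time. Liu and Yang [1] model this in a generalized linear model (GLM) by adding a sparse vector to the natural parameters. This paper determines how much such contamination costs.

Let $h$ be a probability density with respect to counting measure on $\mathbb Z$ (the *lattice case*) or Lebesgue measure on $\mathbb R$ (the *continuous case*). Write $dy$ for either measure, and set

$$
P_\zeta(dy)=\frac{e^{\zeta y}h(y)\,dy}{Z(\zeta)},\qquad Z(\zeta)=\int e^{\zeta y}h(y)\,dy,\qquad \mathcal N=\{\zeta\in\mathbb R:Z(\zeta)<\infty\}.
$$

Given a design $X\in\mathbb R^{n\times p}$ with rows $x_i^\top$, we observe independent responses

$$
Y_i\sim P_{\zeta_i},\qquad \zeta_i=\Lambda\big(x_i^\top\beta^*+\sqrt n\,\theta_i^*\big),\qquad \|\beta^*\|_0\le s,\quad\|\theta^*\|_0\le o. \tag{1.1}
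$$

The known increasing bijection $\Lambda:\mathbb R\to\mathcal N$ is the identity for the canonical link used in [1]. Our results are conditional on $X$, so $\theta^*$ may be chosen with knowledge of $X$ and $\beta^*$. Throughout,

$$
\epsilon=o/n,\qquad \epsilon_*=\epsilon\sqrt{\log(e/\epsilon)},\qquad r=\sqrt{s\log(ep/s)/n}.
$$

### 1.1 Literature review

**Contaminated regression.** Sparse errors in the natural parameters of a GLM were considered by Yang, Tewari and Ravikumar [2]. Liu and Yang [1, Theorem 6] prove the error bound $\sqrt{s\log p/n}+\epsilon\log n$ and improve its first term for strong signals. They assume $\epsilon\lesssim1/\log n$ and a bounded variance function, which excludes Poisson regression. For GLMs with arbitrary outliers, see [3, 4]. Under Huber contamination an error of order $\epsilon$ is unavoidable [5].

**Mean-shift contamination.** In a location family, Fourier methods can exploit the fact that outliers are shifted copies of inliers. This idea goes back to Jin and Cai [6]. The closest earlier result to ours is that of Kotekal and Gao [7], who obtain the rate $n^{-1/2}+\epsilon/\sqrt{\log(e+n\epsilon^2)}$ for a Gaussian mean when $\epsilon\le1/4$. Diakonikolas, Iakovidis, Kane and Liu [8] give sample complexity bounds for general location families. These cover Gaussian responses and, after taking logarithms, gamma responses. Count families have no such translation structure, and we know of no earlier sharp rate for the Poisson family, even without covariates.

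**Moment problems.** Identifiability of mixtures of power-series distributions is linked to the Stieltjes moment problem [9, 10], where Carleman's criterion originates. These results are qualitative. In approximation theory, Nevai and Totik [11] found that Markov inequalities for the weights $e^{-|x|^\alpha}$ change form at $\alpha=1$. Our Conway–Maxwell–Poisson threshold is a statistical counterpart of that transition.

### 1.2 Motivation and inspiration

In the GLM bound of [1], the response family affects only the constants. Yet every outlier in (1.1) belongs to the same family as the inliers, and some families should restrict the adversary more than others. We ask:

> *Which response families allow consistent estimation when a fixed fraction of the natural parameters is corrupted? What feature of the family determines the minimax rate, and can hard thresholding attain it?*

Our algorithm borrows the two-stage organization and the geometric tuning schedule of [1], with a rising frequency in place of a falling threshold. It also uses the enlarged sparsity level of [12] and a first-stage update like that of [13]. Oscillating test functions are inspired by [6, 7]. The lower bound combines the classical harmonic majorant argument for logarithmic integrals [14] with duality between test functions and least favorable priors, as in [15].

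### 1.3 Main contributions

Suppose $h$ is log-concave. Translate it so that $h(0)>0$ and, in the continuous case, so that $0$ is interior to its support. For $k\ge1$ define, with $0/0=0$,

$$
\rho_k^\pm=
\begin{cases}
\sqrt{h(\pm k)/h(\pm(k-1))}&\text{(lattice case)},\\[2pt]
u_k^\pm/k,\quad u_k^\pm=\sup\{y>0:h(\pm y)\ge e^{-k}h(0)\}&\text{(continuous case)}.
\end{cases}
$$

Put $\rho_k=\rho_k^++\rho_k^-$. The **Carleman sum** of the family is

$$
\omega(L)=\sum_{1\le k\le L}\rho_k,\qquad L\ge1 .
$$

Our contributions are as follows.

- **Minimax rate.** For $r^{1-\gamma}\le\epsilon\le c_0$, the minimax error has order $\epsilon/\omega(\log(1/r))$, with no logarithmic gap. Table 1 gives examples.
- **Consistency criterion.** A small fixed contamination fraction permits consistent estimation if and only if $\sum_k\rho_k=\infty$.
- **An efficient algorithm.** A hard thresholding iteration with $O(\log n)$ steps attains error $\epsilon_*/\omega(\log(1/r))$ in this range without knowing $\epsilon$.

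**Table 1.** Minimax error, with $\ell=\log(1/r)$.

| Response family | Order of $\rho_k$ | Minimax error |
|---|---|---|
| Bernoulli, binomial | eventually $0$ | $\epsilon$ |
| Discrete Gaussian, $h(k)\propto e^{-k^2/2}$ | $e^{-k/2}$ | $\epsilon$ |
| Conway–Maxwell–Poisson, $h(k)\propto(k!)^{-\nu}$, $\nu>2$ | $k^{-\nu/2}$ | $\epsilon$ |
| The same, $\nu=2$ | $1/k$ | $\epsilon/\log\ell$ |
| The same, $0<\nu<2$ | $k^{-\nu/2}$ | $\epsilon/\ell^{1-\nu/2}$ |
| Poisson | $k^{-1/2}$ | $\epsilon/\sqrt\ell$ |
| Negative binomial or gamma, shape $\ge1$ | $1$ | $\epsilon/\ell$ |
| Continuous, $h(y)\propto\exp(-\lvert y\rvert^\nu)$, $\nu\ge1$ | $k^{1/\nu-1}$ | $\epsilon/\ell^{1/\nu}$ |
| Continuous, bounded support | $1/k$ | $\epsilon/\log\ell$ |

### 1.4 Organization of the paper

Section 2 describes the algorithm, and Section 3 states the guarantees and the lower bound. Section 4 examines examples, and Section 5 discusses limitations. Proofs are in the appendices.

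**Notation.** Positive constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, depend only on $h$, $\Lambda$ and the numbers $M,B$ of Section 3, unless stated otherwise. We write $P\psi=\int\psi\,dP$, $\log_+=\max(\log,0)$, and $\mathrm i=\sqrt{-1}$. The Euclidean norm is $\|\cdot\|$.

## 2 Two-stage Algorithm

Fix a working sparsity $\bar s=C_0s$, and let $\mathcal B=\{\beta:\|\beta\|_0\le\bar s,\ \|\beta\|\le B\}$. The operator $\Pi$ keeps the $\bar s$ entries of largest magnitude and then projects onto the Euclidean ball of radius $B$. Let $\chi(t)=\min\{1,(K+1-|t|)_+\}$.

From a bounded statistic $\psi$, possibly complex, we form the score

$$
\Psi(y,t)=\chi(t)\operatorname{Re}\frac{\psi(y)-\mu(t)}{\mu'(t)},\qquad \mu(t)=P_{\Lambda(t)}\psi, \tag{2.1}
$$

with $\Psi=0$ where $\chi=0$. Both stages use the update

$$
\beta\ \leftarrow\ \Pi\Big(\beta+\frac\eta n\sum_{i=1}^nx_i\Psi(Y_i,x_i^\top\beta)\Big). \tag{2.2}
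$$

The constants $K,C_0,\eta$, and $\kappa,\delta_0$ below, are specified in Appendix C.1.

### 2.1 The first stage: a monotone score

Let $\Psi_1$ be the score obtained from $\psi=\arctan$. Starting at zero, apply (2.2) with $\Psi_1$ for $\lceil C\log n\rceil$ steps, and call the output $\widehat\beta$. Here $\mu$ is increasing, which gives convergence from any starting point in $\mathcal B$.

### 2.2 The second stage: scores of increasing frequency

Choose an integer $L\ge1$. For every frequency $\Omega\in[\Omega_0,c_1\omega(L)]$, Proposition 2 supplies a statistic whose mean is uniformly bounded but has slope of order $\Omega$. Let $\Psi_\Omega$ be its score. The expected contribution of an outlier to this score is $O(1/\Omega)$, wherever its parameter is moved. However, the score is informative only within distance of order $1/\Omega$ from $\beta^*$, so we raise the frequency gradually.

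Set $\bar\Omega=c_1\omega(L)$ if this is at least $\Omega_0$, and $\bar\Omega=1$ otherwise. Starting at $\widehat\beta$, apply (2.2) with $\Psi_{\Omega^{(t)}}$, where

$$
\Omega^{(t)}=\min\{\kappa^{-t/2}\Omega_0,\ \bar\Omega\},\qquad t=0,1,\dots,\lceil C\log n\rceil .
$$

Call the output $\tilde\beta$. The statistics in Appendix B are explicit, and each step needs two matrix–vector products and $n$ score evaluations.

## 3 Theoretical Guarantees

**Assumption 1 (Response family).** The density $h$ is log-concave, is supported on an interval of $\mathbb Z$ or $\mathbb R$, and is not a point mass. The bijection $\Lambda$ is twice continuously differentiable, with $\Lambda'>0$ and $\Lambda(0)=0$.

The last condition can always be arranged by tilting $h$. Integrable log-concave functions have exponentially decaying tails, so $\mathcal N$ is an open interval. Log-concavity also makes $\rho_k^\pm$ nonincreasing in $k$. Hence

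$$
0<\rho_1\le\omega(L)\le\rho_1L,\qquad \omega(aL)\le2a\,\omega(L)\quad(a,L\ge1). \tag{3.1}
$$

**Assumption 2 (Sub-Gaussian design).** The rows $x_i$ are i.i.d. The eigenvalues of $\mathbf E x_ix_i^\top$ lie in $[1/M,M]$, and $\mathbf E\exp\{(x_i^\top v)^2/M^2\}\le2$ for every unit vector $v$.

**Assumption 3 (Size conditions).** We have $\|\beta^*\|\le B$, $1\le s\le n\le p$, $o\ge1$, and $\max(r,\epsilon)\le c_0$ for a sufficiently small constant $c_0$.

Let $\mathcal V$ be the set of unit vectors with at most $3\bar s$ nonzero entries. We need the following standard variant of [1, Proposition 1].

**Proposition 1 (Restricted isometry and incoherence).** *With probability at least $1-1/p$, for all $v\in\mathcal V$, all $\tau\in(0,1]$ and all index sets $O$ with $|O|\le\tau n$,*

$$
\frac1{2M}\le\frac{\|Xv\|^2}n\le2M,\qquad \frac1n\sum_{i\in O}(x_i^\top v)^2\le C_M\{\tau\log(e/\tau)+C_0r^2\}. \tag{3.2}
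$$

*The constant $C_M$ depends only on $M$.*

From now on, Assumptions 1 and 3 are in force, and $X$ is any fixed matrix satisfying (3.2).

### 3.1 Property of the first-stage estimator

**Theorem 1 (Initial estimation).** *With probability at least $1-1/p$, we have $\|\widehat\beta-\beta^*\|\lesssim r+\epsilon_*$.*

### 3.2 Property of the two-stage estimator

The next result shows that a statistic of size $e^{O(L)}$ can have a bounded mean oscillating at frequency $\omega(L)$.

**Proposition 2 (Oscillating statistics).** *Let $I\subset\mathcal N$ be a compact interval. There are constants $c_1>0$, $C_1\ge1$ and $\Omega_0\ge2$ with the following property. For every integer $L\ge1$ and every $\Omega\in[\Omega_0,c_1\omega(L)]$, there is a complex statistic $\psi$ with $\|\psi\|_\infty\le e^{C_1L}$ whose mean $g(\zeta)=P_\zeta\psi$ satisfies*

$$
|g|\lesssim1\ \text{ on }\mathcal N,\qquad |g'|\asymp\Omega\ \text{ and }\ |g''|\lesssim\Omega^2\ \text{ on }I .
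$$

*All constants depend only on $h$ and $I$.*

The algorithm uses $I=\Lambda([-K-2,K+2])$.

**Theorem 2 (Two-stage estimation).** *If $e^{C_1L}\le r^{-1/2}$, then with probability at least $1-1/p$,*

$$
\|\tilde\beta-\beta^*\|\lesssim e^{C_1L}r+\frac{\epsilon_*}{\omega(L)}.
$$

The factor $\sqrt{\log(e/\epsilon)}$ comes from outliers placed at large values of $x_i^\top v$. An exhaustive local search removes it. Let $T(t)=\max\{-K,\min(t,K)\}$, and let $\check\beta$ minimize

$$
\mathcal D(\beta)=\max_{v\in\mathcal V}\frac1n\sum_{i=1}^nT(x_i^\top v)\Psi_{\bar\Omega}(Y_i,x_i^\top\beta)
$$

over $\beta\in\mathcal B$ with $\bar\Omega\|\beta-\tilde\beta\|\le\delta_0/2$.

**Theorem 3 (Refined estimation).** *If $e^{C_1L}\le r^{-1/2}$, then with probability at least $1-1/p$,*

$$
\|\check\beta-\beta^*\|\lesssim e^{C_1L}r+\frac{\epsilon}{\omega(L)}.
$$

### 3.3 Minimax lower bounds

The frequency in Proposition 2 cannot be improved.

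**Proposition 3 (A Bernstein-type inequality).** *There is $c_2>0$ with the following property. For each integer $L\ge1$, there is an interval $J=[\zeta_-,\zeta_+]\subset\mathcal N$ containing $\pm c_2/\omega(L)$ such that, with $\bar P=(P_{\zeta_-}+P_{\zeta_+})/2$, the mean $g(\zeta)=P_\zeta\psi$ of every real $\psi\in L^1(\bar P)$ extends analytically to the complex disc $|\zeta|\le c_2/\omega(L)$. On this disc,*

$$
|g(\zeta)|\lesssim\max_J|g|+e^{-L}\bar P|\psi| .
$$

Define the minimax risk

$$
\mathcal R=\inf_{\beta^\circ}\ \sup_{\|\beta^*\|_0\le s,\ \|\beta^*\|\le B,\ \|\theta^*\|_0\le o}\mathbf E\|\beta^\circ-\beta^*\|,
$$

where the infimum runs over all estimators.

**Theorem 4 (Estimation lower bound).** *We have $\mathcal R\gtrsim\epsilon/\omega(\log(1/r))$.*

**Corollary 1 (Minimax rate).** *Fix $\gamma\in(0,1)$. If $r^{1-\gamma}\le\epsilon\le c_0$, then*

$$
\mathcal R\asymp\frac{\epsilon}{\omega(\log(1/r))},
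$$

*with constants that may also depend on $\gamma$. For $L=\max\{1,\lfloor\gamma\log(1/r)/(2C_1)\rfloor\}$, the estimator $\check\beta$ attains this rate, and $\tilde\beta$ attains it up to the factor $\sqrt{\log(e/\epsilon)}$.*

**Corollary 2 (Carleman's criterion).** *Suppose $r\to0$ while $\epsilon\le c_0$ stays bounded away from zero. Then $\mathcal R\to0$ if and only if $\sum_k\rho_k=\infty$. In that case $\tilde\beta$, tuned as in Corollary 1, is consistent and minimax optimal. The series diverges for every continuous log-concave family.*

## 4 Examples

Table 1 follows by computing $\rho_k$ and applying Corollary 1. Three comparisons stand out.

**Underdispersed counts.** For the Conway–Maxwell–Poisson family, $\rho_k=k^{-\nu/2}$. Every such family has infinite support, but consistency holds only for $\nu\le2$. Thus the failure seen in logistic regression extends well beyond finite response spaces.

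**Gaussian and discrete Gaussian responses.** In both families the variance $(\log Z)''$ is bounded above and below on $\mathbb R$, being constant in the first and positive and periodic in the second. Both satisfy the regularity condition of [1, Assumption 5]. Only the first permits consistency, so that condition cannot determine the minimax rate.

**Long and short tails.** Among continuous families, $\log L\lesssim\omega(L)\lesssim L$. An exponential tail gives the fastest rate, and bounded support gives the slowest. Longer tails help because large responses are more sensitive to small changes in the natural parameter.

## 5 Discussion

Several questions remain open. The bounds of Theorems 3 and 4 need not match when $\epsilon/r$ tends to infinity more slowly than every power of $1/r$. We do not know whether a polynomial-time procedure can remove the factor $\sqrt{\log(e/\epsilon)}$ for all the families considered here.

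Our upper bounds require a known family, including its dispersion, and a bound on $\|\beta^*\|$. The constants have not been optimized and the gains are logarithmic, so we make no claim about performance at moderate sample sizes.

## Appendix A. Proof of Proposition 1

Here and later we use $nr^2\ge\log(ep)$ and $r^{-2}\le n/s\le p/s$. In particular, a small $c_0$ forces $n$ and $p/s$ to be large.

Take a $1/4$-net of the unit sphere on each support of size $3\bar s$. The nets together have at most $(9ep/s)^{3\bar s}\le e^{10C_0nr^2}$ points. At each point, Bernstein's inequality shows that $\|Xv\|^2/n$ is within $1/(4M)$ of its mean, except with probability $2e^{-cn}$. Passing to the spheres at most doubles this deviation. For small $r$, the first assertion therefore fails with probability at most $1/(2p)$.

For $|O|=m$, the exponential Markov inequality gives

$$
\mathbf P\Big\{\sum_{i\in O}(x_i^\top v)^2>M^2(m+t)\Big\}\le e^{-t}.
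$$

Take $t=2m\log(en/m)+12C_0nr^2$. A union bound over the nets, the at most $(en/m)^m$ sets $O$, and $m\ge1$ has total probability at most $1/(2p)$. Passing to the spheres costs a constant factor. Since $\tau\log(e/\tau)$ is increasing on $(0,1]$, the second assertion follows. ∎

## Appendix B. Proof of Proposition 2

We first construct a polynomial that oscillates like $e^{\mathrm i\Omega w}$ near the origin and grows slowly on the real line. We then convert it into a statistic.

### B.1 Preliminary

**Lemma 1.** *Let $1\ge a_1\ge a_2\ge\cdots\ge0$ and $0<\Omega\le e^{-1}\sum_{k=2}^La_k$. Put*

$$
W(w)=\sum_{k=0}^{L-1}(a_2\cdots a_{k+1})^2w^{2k},
$$

*where the empty product is 1. There is a polynomial $F(w)=\sum_{l<2L}f_lw^l$, with $f_0=1$ and $f_l\in\mathrm i^l\mathbb R$, such that:*

*(a) $|F(w)|\le W(w)$ for real $w$.*

*(b) $\sum_l|f_l|R^l\le e^LW(R)$ for $R\ge0$.*

*(c) For real $w$ with $a_1|w|\le1/2$, the function $A(w)=e^{-\mathrm i\Omega w}F(w)$ satisfies $|A|\ge1/2$, and $A,A',A''$ are bounded by an absolute constant.*

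*Proof.* Let $d$ range over the powers of two in $[2,L]$. Since $\sum_{k=2}^La_k\le\sum_dda_d$, we can write $\Omega=\sum_d\Omega_d$ with $0\le\Omega_d\le da_d/e$. Define

$$
E_d(w)=\sum_{l<d}\frac{(\mathrm i\Omega_dw)^l}{l!},\qquad F=\prod_dE_d .
$$

The degree and coefficients have the stated form. Taylor's formula and $d!\ge(d/e)^d$ give, for real $w$,

$$
|E_d(w)-e^{\mathrm i\Omega_dw}|\le(a_d|w|)^d. \tag{B.1}
$$

We claim that

$$
\prod_d\{1+(a_dw)^d\}\le W(w). \tag{B.2}
$$

Each term of the expanded product corresponds to a set $\mathcal S$ of values of $d$. It equals $(\prod_{d\in\mathcal S}a_d^{d/2})^2w^{2k}$ with $k=\sum_{d\in\mathcal S}d/2<L$, and distinct sets give distinct $k$. List the $k$ factors of $\prod_{d\in\mathcal S}a_d^{d/2}$ in increasing order of $d$. A factor $a_d$ occupies a position $j\le1+2+4+\dots+d/2=d-1$, so $a_d\le a_{j+1}$. This proves (B.2), and (a) follows from (B.1).

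For (b), note that

$$
\sum_{l<d}\frac{(\Omega_dR)^l}{l!}\le e^{d/e}\max(1,a_dR)^d\le e^{d/e}\{1+(a_dR)^d\}.
$$

Multiply over $d$, and use $\sum_dd\le2L$ and (B.2).

For (c), put $A_d=e^{-\mathrm i\Omega_dw}E_d$, so that $A=\prod_dA_d$ and

$$
A_d'(w)=-e^{-\mathrm i\Omega_dw}\frac{(\mathrm i\Omega_d)^dw^{d-1}}{(d-1)!}.
$$

For $a_1|w|\le1/2$ we obtain $|A_d-1|\le2^{-d}$, $|A_d'|\le2d\,2^{-d}$ and $|A_d''|\le6d^22^{-d}$. These bounds are summable and $\sum_d2^{-d}<1/2$, which proves (c). ∎

Reflecting $y$ and $\zeta$ if necessary, assume that $\sum_{k\le L}\rho_k^+\ge\omega(L)/2$. Fix $\xi\in(0,1/100]$ such that

$$
\xi\rho_1e^{|\zeta|}\le1/25\qquad(\zeta\in I). \tag{B.3}
$$

Set $a_k=\xi^2\rho_k^+$ and $c_1=\xi^2/(4e)$. If $1\le\Omega\le c_1\omega(L)$, then $e^{-1}\sum_{k=2}^La_k\ge2\Omega-1\ge\Omega$. Let $F$ be the polynomial from Lemma 1.

### B.2 The lattice case

We have $h(1)>0$. The number $(a_2\cdots a_{k+1})^2$ is at most both $h(k)/h(0)$ and $h(k+1)/h(1)$. Hence

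$$
(1+R)W(R)\le2(1+R^2)W(R)\le C\sum_{j=0}^Lh(j)R^{2j}\qquad(R\ge0). \tag{B.4}
$$

Put $w=e^{\zeta/2}$ and define, with $f_{-1}=f_{2L}=0$,

$$
G=\operatorname{Re}F(w)+\mathrm iw\operatorname{Im}F(w)=\sum_{k=0}^L(f_{2k}+f_{2k-1})e^{k\zeta}.
$$

Lemma 1(b) and (B.4) imply

$$
|f_{2k}+f_{2k-1}|R^{2k}\le Ce^L\sum_{j=0}^Lh(j)R^{2j}.
$$

If $h(k)=0$, letting $R\to\infty$ shows that the coefficient on the left vanishes. If $k\ge1$ and $h(k)>0$, take $R=1/\rho_k^+$. The largest term on the right is then the one with $j=k$.

Define $\psi(k)=(f_{2k}+f_{2k-1})/h(k)$ when $0\le k\le L$ and $h(k)>0$, and $\psi(k)=0$ otherwise. We have shown that $\|\psi\|_\infty\le C(L+1)e^L$. Its mean is $g=G/Z$, which is bounded on $\mathcal N$ by Lemma 1(a) and (B.4).

On $I$, (B.3) allows us to apply Lemma 1(c). It gives $|F|\lesssim1$, $\Omega/2-C\le|F'|\lesssim\Omega$ and $|F''|\lesssim\Omega^2$. Also,

$$
|dG/dw|\ge\min(1,w)|F'|-|F|.
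$$

The functions $w$ and $Z$ are fixed, smooth and positive on $I$. The derivative bounds follow once $\Omega_0$ is large enough.

### B.3 The continuous case

Write $u_k=u_k^+$. This sequence is nondecreasing, so $a_2\cdots a_{k+1}\le a_1\cdots a_k\le(\xi^2u_k)^k/k!$. Thus

$$
W(w)\le1+\sum_{k=1}^{L-1}\Big\{\frac{(\xi^2u_k|w|)^k}{k!}\Big\}^2. \tag{B.5}
$$

The left tail of $h$ may be much lighter than the right, so we must damp $F$ for negative arguments.

**A damping factor.** For an integer $m\ge1$, let

$$
D_m(x)=\sum_{j=m}^{2m-1}\binom{2m-1}jx^j(1-x)^{2m-1-j}.
$$

The absolute values of its coefficients sum to at most $9^m$. On $[0,1]$ we have $0\le D_m(x)\le\min\{1,(4x)^m\}$. For complex $z$, apply $|1-e^z|\le e^{|z|}-1\le|z|e^{|z|}$ to this binomial sum and to its complement. This gives

$$
|D_m(e^z)|\le(2e^{|z|}-1)^{2m}\le e^{4m|z|},\qquad |D_m(e^z)-1|\le(4|z|e^{2|z|})^m. \tag{B.6}
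$$

The last bound is at most $4^{-m}$ when $|z|\le1/25$.

Let $m_0=1$, and let $m_{j+1}$ be the least $k$ with $u_k\ge2u_{m_j}$, if there is one. Let $\mathcal M$ be the set of those $m_j$ that are at most $L$. Since $u_k/k$ is nonincreasing, $m_{j+1}\ge2m_j$. Consequently $\sum_{m\in\mathcal M}m\le2L$ and $\sum_{m\in\mathcal M}u_m\le2u_L$. Moreover, for each $k\le L$ there is $m\in\mathcal M$ with $m\le k$ and $u_m\ge u_k/2$. Define

$$
D(\zeta)=\prod_{m\in\mathcal M}D_m(e^{\xi u_m\zeta/m}),\qquad S(\zeta)=\frac1{\xi u_1}\int_0^{\xi u_1}e^{\zeta y}dy,\qquad w(\zeta)=\frac{e^{a_L\zeta}-1}{a_L},
$$

and put $G(\zeta)=S(\zeta)D(\zeta)F(w(\zeta))$.

**The statistic.** The function $D$ is an exponential sum with exponents in $[0,4\xi u_L]$, and its coefficients have absolute sum at most $81^L$. The function $F\circ w$ is an exponential sum with exponents in $[0,2\xi^2u_L]$. By Lemma 1(b) and (B.5), its coefficients have absolute sum at most $e^LW(2/a_L)\le e^{5L}$.

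It follows that $G(\zeta)=\int e^{\zeta y}f(y)\,dy$ for a step function $f$ supported in $[0,7\xi u_L]$, with $\|f\|_\infty\le e^{CL}$. On this interval $h\ge e^{-L}h(0)$. Hence $\psi=f/h$, extended by zero, satisfies $\|\psi\|_\infty\le e^{C_1L}$ and has mean $g=G/Z$.

**Boundedness for $\zeta\le0$.** Since $h$ has mass on both sides of zero, $Z\ge c$ everywhere. For $\zeta\le0$ we have $0\le S,D\le1$ and $|w|\le|\zeta|$. Fix $1\le k<L$ and put $x=\xi u_k|\zeta|$. A factor of $D$ with $m\le k$ and $u_m\ge u_k/2$ shows that $D\le4^ke^{-x/2}$. Since $x^k/k!\le4^ke^{x/4}$, the product of $D$ and the $k$th term of (B.5) is at most $(64\xi^2)^k$. Therefore $|G|\le2\lesssim Z$.

**Boundedness for $\zeta>0$.** Call an index $k\le L$ *large* if $u_k\zeta\ge4k$. Let $\Gamma$ be the maximum of $u_k\zeta$ over large indices, with $\Gamma=0$ if there are none. For a large index,

$$
Z(\zeta)\ge\int_{u_k/2}^{u_k}e^{\zeta y}h(y)\,dy\ge ce^{u_k\zeta/2-k}\ge ce^{u_k\zeta/4}.
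$$

Thus $Z\ge ce^{\Gamma/4}$. Also $u_k\zeta\le4k+\Gamma$ for every $k\le L$. We bound the three factors of $G$.

- We have $S\le e^{\xi(4+\Gamma)}$.
- By (B.6), the factors of $D$ with large indices have product at most $e^{8\xi\Gamma}$ in modulus. Each other factor is within $4^{-m}$ of 1. Thus $|D|\le2e^{8\xi\Gamma}$.
- We have $0\le w\le\zeta e^{a_L\zeta}$ and $ka_L\le\xi^2u_k$. With $x=u_k\zeta$, the $k$th term of (B.5) is at most
$$
\{(\xi^2x)^ke^{\xi^2x}/k!\}^2\le(\xi^ke^{2\xi x})^2\le(\xi e^{8\xi})^{2k}e^{4\xi\Gamma}.
$$
Thus $|F(w)|\le2e^{4\xi\Gamma}$.

Together these give $|G|\lesssim e^{13\xi\Gamma}\lesssim Z$.

**Derivatives on $I$.** By (B.3) and (B.6), $2/3\le|D|\le3/2$ at all complex points within distance 1 of $I$. Cauchy's estimates then bound $D'$ and $D''$ on $I$. On $I$ we also have $w'\asymp1$, $|w''|\lesssim1$ and $a_1|w|\le1/2$. Lemma 1(c) now gives $g=e^{\mathrm i\Omega w}\tilde A$, where $|\tilde A|\asymp1$ and $|\tilde A'|+|\tilde A''|\lesssim1$. The derivative bounds follow for large $\Omega_0$. ∎

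## Appendix C. Proof of Theorems 1–3

### C.1 Preliminary

Choose $\tau_0\in(0,1)$ with $C_M\tau_0\log(e/\tau_0)\le1/(8M)$. For small $r$, (3.2) implies

$$
\frac1n\sum_{i\notin O}(x_i^\top v)^2\ge\frac1{4M}\qquad(v\in\mathcal V,\ |O|\le\tau_0n). \tag{C.1}
$$

Set $K=\sqrt{8M/\tau_0}\max(B,1)$. For any $v\in\mathcal B\cup\mathcal V$, at most $\tau_0n/4$ indices have $|x_i^\top v|>K$.

The mean of the score (2.1) under the linear predictor $u$ is

$$
m_\Omega(u,t)=\chi(t)\operatorname{Re}\frac{\mu(u)-\mu(t)}{\mu'(t)}.
$$

For $\Omega=1$, the function $\mu$ is bounded and $\mu'(t)=\Lambda'(t)\operatorname{Cov}_{\Lambda(t)}(\arctan Y,Y)>0$. Hence $|m_1|\lesssim1$ and $m_1(u,t)=\lambda(u,t)(u-t)$, where

$$
0\le\lambda(u,t)\le\bar\lambda\ \text{ everywhere},\qquad \lambda(u,t)\ge\underline\lambda>0\ \text{ for }|u|,|t|\le K. \tag{C.2}
$$

We take $\underline\lambda\le1\le\bar\lambda$. For $\Omega\ge\Omega_0$, Proposition 2 gives, for all $u,t$,

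$$
|m_\Omega(u,t)|\lesssim\frac1\Omega,\qquad |m_\Omega(u,t)-\chi(t)(u-t)|\lesssim|u-t|\min\{1,\Omega|u-t|\}. \tag{C.3}
$$

The second bound follows from Taylor's formula when $\Omega|u-t|\le1$, and from the first bound otherwise.

Since $|\mu''|/|\mu'|^2\lesssim1$ on the support of $\chi$, the score $\Psi_\Omega$ is bounded by $H_\Omega$ and is $H_\Omega$-Lipschitz in $t$. Here $H_1=C$, and $H_\Omega=Ce^{C_1L}$ for $\Omega\ge\Omega_0$.

Set $\eta=1/(2M\bar\lambda)$, and choose the integer $C_0\ge2$ so large that

$$
\kappa:=\Big(1+\frac1{\sqrt{C_0-1}}\Big)\Big(1-\frac{\eta\underline\lambda}{8M}\Big)<1 .
$$

The constant $\delta_0$ is chosen in the next lemma, and $c_0$ is chosen last.

**Lemma 2 (Linearization).** *There is $\delta_0>0$ with the following property. Let $\beta\in\mathcal B$ and $\Delta=\beta^*-\beta$. If $\Omega=1$ or $\Omega\|\Delta\|\le\delta_0$, then*

$$
\mathbf E\Psi_\Omega(Y_i,x_i^\top\beta)=\lambda_ix_i^\top\Delta+e_i+b_i,
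$$

*where:*

*(a) $0\le\lambda_i\le\bar\lambda$, and $\lambda_i\ge\underline\lambda$ for all but $3\tau_0n/4$ indices;*

*(b) $n^{-1}\sum_i|x_i^\top v|\,|e_i|\le\underline\lambda\|\Delta\|/(8M)$ for all $v\in\mathcal V$;*

*(c) $|b_i|\lesssim1/\Omega$, and $b_i=0$ whenever $\theta_i^*=0$.*

*Proof.* For an outlier, set $\lambda_i=e_i=0$ and let $b_i$ be the mean of the score. For an inlier, set $b_i=0$ and take $\lambda_i=\lambda(x_i^\top\beta^*,x_i^\top\beta)$ if $\Omega=1$, and $\lambda_i=\chi(x_i^\top\beta)$ otherwise. Then (a) and (c) follow from (C.2), (C.3), the choice of $K$, and $\epsilon\le\tau_0/4$.

If $\Omega=1$, all $e_i$ vanish. Otherwise, at most $2M\delta_0n$ indices have $\Omega|x_i^\top\Delta|>\sqrt{\delta_0}$. Treating these indices separately, (C.3) and (3.2) yield

$$
\frac1n\sum_ie_i^2\lesssim\{\delta_0\log(e/\delta_0)+r^2\}\|\Delta\|^2 .
$$

For small $\delta_0$ and $r$, Cauchy–Schwarz gives (b). ∎

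**Lemma 3 (Uniform noise control).** *With probability at least $1-1/p$, for every frequency $\Omega$ used by the procedures, all $\beta\in\mathcal B$, all $v\in\mathcal V$, and both $\phi(t)=t$ and $\phi=T$,*

$$
\Big|\frac1n\sum_i\phi(x_i^\top v)\{\Psi_\Omega(Y_i,x_i^\top\beta)-\mathbf E\Psi_\Omega(Y_i,x_i^\top\beta)\}\Big|\lesssim H_\Omega r .
$$

*Proof.* For fixed $\beta$ and $v$, Hoeffding's inequality bounds the probability of exceeding $t$ by $2\exp\{-nt^2/(4MH_\Omega^2)\}$. On each fixed pair of supports, the expression is $CH_\Omega$-Lipschitz in $(\beta,v)$, by (3.2) and Cauchy–Schwarz. Take nets of mesh $r$ on all pairs of supports. Their total cardinality has logarithm at most

$$
Cs\log(ep/s)+Cs\log(1/r)\lesssim nr^2.
$$

With $t=CH_\Omega r$, a union bound gives failure probability at most $e^{-3nr^2}\le p^{-3}$ for each pair $(\Omega,\phi)$. There are $O(\log n)$ such pairs. ∎

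We work on this event for the rest of Appendix C.

### C.2 One iteration

Suppose that $\beta$ satisfies the hypothesis of Lemma 2. Let $z$ be the argument of $\Pi$ in (2.2), and let $\beta^+=\Pi(z)$. Let $S$ be the set of retained coordinates, $S^*=\operatorname{supp}\beta^*$, and $U=S\cup S^*\cup\operatorname{supp}\beta$.

There are at most $s$ coordinates in $S^*\setminus S$, and at least $\bar s-s$ in $S\setminus S^*$. The entries of $z$ on the first set are no larger in magnitude than those on the second. Since projection onto the ball cannot increase the distance to $\beta^*$,

$$
\|\beta^+-\beta^*\|\le\|(z-\beta^*)_U\|+\|z_{S^*\setminus S}\|\le\Big(1+\frac1{\sqrt{C_0-1}}\Big)\|(z-\beta^*)_U\| .
$$

By Lemma 2(a), (3.2) and (C.1), the $U\times U$ block of $n^{-1}\sum_i\lambda_ix_ix_i^\top$ has eigenvalues in $[\underline\lambda/(4M),1/\eta]$. The linear part of $(z-\beta^*)_U$ thus has norm at most $\{1-\eta\underline\lambda/(4M)\}\|\Delta\|$. The terms $e_i$ add at most $\eta\underline\lambda\|\Delta\|/(8M)$. By Cauchy–Schwarz and (3.2), the terms $b_i$ add $O((\epsilon_*+r)/\Omega)$. Lemma 3 bounds the noise. Therefore

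$$
\|\beta^+-\beta^*\|\le\kappa\|\beta-\beta^*\|+C(\epsilon_*/\Omega+H_\Omega r). \tag{C.4}
$$

### C.3 Mathematical induction

For $\Omega=1$, inequality (C.4) holds throughout $\mathcal B$. Iterating it $\lceil C\log n\rceil$ times and using $r\ge n^{-1/2}$ proves Theorem 1.

For Theorem 2, note that $\bar\Omega\asymp\omega(L)\lesssim\log(1/r)$. Hence

$$
\epsilon_*+\bar\Omega e^{C_1L}r\lesssim\epsilon_*+\sqrt r\log(1/r), \tag{C.5}
$$

which can be made arbitrarily small through $c_0$. Let $\Delta_t$ be the error before step $t$ of the second stage. We claim that $\Omega^{(t)}\|\Delta_t\|\le\delta_0$ for every $t$.

Theorem 1 gives the claim at $t=0$. If it holds at $t$, then (C.4), (C.5) and $\Omega^{(t+1)}\le\kappa^{-1/2}\Omega^{(t)}$ give

$$
\Omega^{(t+1)}\|\Delta_{t+1}\|\le\sqrt\kappa\,\delta_0+C(\epsilon_*+\bar\Omega e^{C_1L}r)\le\delta_0 .
$$

So (C.4) applies at every step. The frequency reaches $\bar\Omega$ within the first half of the stage. Iterating (C.4) over the second half proves Theorem 2.

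### C.4 The refined estimator

Theorem 2 and (C.5) give $\bar\Omega\|\tilde\beta-\beta^*\|\le\delta_0/2$. Thus $\beta^*$ is feasible, and $\Delta=\beta^*-\check\beta$ satisfies $\bar\Omega\|\Delta\|\le\delta_0$. Since $|T|\le K$, Lemmas 2 and 3 imply

$$
\mathcal D(\check\beta)\le\mathcal D(\beta^*)\lesssim\epsilon/\bar\Omega+H_{\bar\Omega}r .
$$

If $\Delta\ne0$, test $\mathcal D(\check\beta)$ with $v=\Delta/\|\Delta\|$. Each term $\lambda_iT(x_i^\top v)x_i^\top v$ is nonnegative, and for all but $\tau_0n$ indices it is at least $\underline\lambda(x_i^\top v)^2$. By (C.1) and the same two lemmas,

$$
\mathcal D(\check\beta)\ge\Big(\frac{\underline\lambda}{4M}-\frac{\underline\lambda}{8M}\Big)\|\Delta\|-C(\epsilon/\bar\Omega+H_{\bar\Omega}r).
$$

Combining the two displays proves Theorem 3. ∎

## Appendix D. Proof of Proposition 3

### D.1 Preliminary

Let $q(t)=2\sum_{k\ge1}\log_+(8t\rho_k)$, possibly infinite. We first show that

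$$
\log Z(\zeta)\le C+\begin{cases}q(e^{|\zeta|/2})&\text{(lattice case)},\\ q(|\zeta|)&\text{(continuous case)}.\end{cases} \tag{D.1}
$$

In the lattice case, put $t=e^{|\zeta|/2}$. Then

$$
h(\pm k)e^{\pm k\zeta}\le h(0)\prod_{j\le k}(t\rho_j)^2\le64^{-k}e^{q(t)},
$$

and we sum over $k$.

In the continuous case, put $t=|\zeta|$ and $U_k=u_k^++u_k^-=k\rho_k$. Splitting the integral at the points $\pm u_k^\pm$ gives $Z(\zeta)\lesssim\sum_{k\ge1}U_ke^{tU_k-k}$. Let $N$ be the number of indices with $t\rho_k>1/2$. Then $N\le q(t)$, and we may assume $N<\infty$. For $k>N$ we have $tU_k\le k/2$. For $k\le N$ we have $tU_k\le tU_{N+1}\le(N+1)/2$. Since $U_k\le k\rho_1$, it follows that $Z(\zeta)\lesssim e^{N/2}$. This proves (D.1).

Now set $R=\min\{L,1/(8\rho_L)\}$. For $t\le R$, only indices $k<L$ contribute to $q(t)$. Using $\int_0^\infty\log_+(at)\,t^{-2}dt=a$, $\log_+x\le x$ and $L\rho_L\le\omega(L)$, we obtain

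$$
\frac{L+q(R)}R+\int_0^R\frac{q(t)}{t^2}\,dt\lesssim\omega(L). \tag{D.2}
$$

### D.2 Harmonic majorants

We choose $J$ separately in three cases below. In each case, normalize $\psi$ so that $\max_J|g|\le1$ and $\bar P|\psi|\le e^L$. The function $G(\zeta)=\int\psi(y)e^{\zeta y}h(y)\,dy$ is continuous on the strip $\operatorname{Re}\zeta\in J$ and analytic inside it. It satisfies

$$
|G|\le Z\ \text{ on }J,\qquad |G|\le2e^L\max_JZ\ \text{ on the strip}. \tag{D.3}
$$

Since $|Z|\ge1/2$ on a fixed complex neighborhood of zero, it suffices to prove

$$
\log|G(\zeta)|\le C+C\omega(L)|\operatorname{Im}\zeta| \tag{D.4}
$$

on a fixed neighborhood of zero. As $\psi$ is real, we need only consider $\operatorname{Im}\zeta>0$.

On the upper unit half-disc, $V(z)=\frac2\pi\arg\frac{1+z}{1-z}$ is nonnegative and harmonic. It equals 1 on the open arc, and $V(z)\lesssim\operatorname{Im}z$ for $|z|\le1/2$. We use the maximum principle for subharmonic functions bounded above, which allows finitely many exceptional boundary points.

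**Case 1: $R<4$.** Here $L\lesssim\omega(L)$ by (D.2). Take a fixed interval $J=[-R_0,R_0]\subset\mathcal N$. On the upper half-disc of radius $R_0$, (D.3) gives $\log|G(\zeta)|\le C+LV(\zeta/R_0)$. This implies (D.4).

In the remaining cases $q(4)\le q(R)<\infty$, so $q(4)$ is a constant determined by $h$.

**Case 2: $R\ge4$, continuous family.** Take $J=[-R,R]$, which lies in $\mathcal N$ by (D.1). For $\zeta=x+\mathrm iy$ in the upper half-disc of radius $R$, (D.1) and (D.3) give

$$
\log|G(\zeta)|\le C+\{L+q(R)\}V(\zeta/R)+\frac y\pi\int_{-R}^R\frac{q(|t|)\,dt}{(t-x)^2+y^2}.
$$

For $|\zeta|\le1$, the last term is at most $q(4)+Cy\int_4^Rq(t)t^{-2}dt$. Now (D.2) gives (D.4).

**Case 3: $R\ge4$, lattice family.** Take $J=[-2\log R,2\log R]$, which lies in $\mathcal N$ by (D.1). Write $G(\zeta)=\tilde G(e^{\zeta/2})$, where $\tilde G(z)=\sum_k\psi(k)h(k)z^{2k}$ on $1/R\le|z|\le R$. Since $\tilde G$ is even, the first bound in (D.3) controls it on both real segments of this annulus. For $z=x+\mathrm iy$ in the upper half-annulus,

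$$
\begin{aligned}
\log|\tilde G(z)|\le{}&C+\{L+q(R)\}\Big\{V\Big(\frac zR\Big)+V\Big(\frac{-1}{Rz}\Big)\Big\}\\
&+\frac y\pi\int_{1/R\le|t|\le R}\frac{q(\max\{|t|,1/|t|\})\,dt}{(t-x)^2+y^2}.
\end{aligned}
$$

Let $|z-1|\le1/2$. The range $1/4\le|t|\le4$ contributes at most $q(4)$ to the last term. Each of the ranges $|t|>4$ and $|t|<1/4$ contributes at most $Cy\int_4^Rq(t)t^{-2}dt$, the second after the substitution $t\mapsto1/t$. By (D.2), $\log|\tilde G(z)|\le C+C\omega(L)y$. Taking $z=e^{\zeta/2}$ proves (D.4). ∎

## Appendix E. Proof of Theorem 4

### E.1 Least favorable mixtures

For a probability measure $\pi$ on $\mathcal N$, write $P_\pi=\int P_\zeta\,\pi(d\zeta)$.

**Lemma 4.** *For each integer $L\ge1$ and each $\alpha\in(0,1)$, there are probability measures $\pi_z$ on $\mathcal N$, indexed by $z\in\mathcal N$, such that for $z=\Lambda(t)$,*

$$
1-\pi_z(\{z\})\le2\alpha+\frac{C\omega(L)^2t^2}\alpha,\qquad \mathrm{KL}(P_{\pi_z}\|P_{\pi_0})\le Ce^{-2L}.
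$$

*Proof.* Take $J$ and $\bar P$ from Proposition 3, and put $\Omega=2\omega(L)/c_2$. Decreasing $c_2$, we may assume $\Omega\ge1$. Cauchy's estimates give

$$
|g^{(k)}(0)/k!|\le C(\Omega/2)^k\big\{\max_J|g|+e^{-L}\bar P|\psi|\big\}.
$$

Apply the Hahn–Banach theorem to the subspace $\{(g,\psi)\}$ of $C(J)\times L^1(\bar P)$, with the norm in braces. For each $k\ge2$ we obtain a signed measure $\sigma_k$ on $J$ and a function $\varphi_k$ such that, for every $\psi$,

$$
\frac{g^{(k)}(0)}{k!}=\int g\,d\sigma_k+\bar P(\varphi_k\psi),\qquad |\sigma_k|(J)+e^L\|\varphi_k\|_\infty\lesssim(\Omega/2)^k. \tag{E.1}
$$

Let $\bar Q=(\delta_{\zeta_-}+\delta_{\zeta_+})/2$, so that $P_{\bar Q}=\bar P$. Replacing $(\sigma_k,\varphi_k)$ by $(\sigma_k+(\bar P\varphi_k)\bar Q,\ \varphi_k-\bar P\varphi_k)$ preserves (E.1). Taking $\psi=1$ then shows that $\sigma_k(J)=0$. By (E.1), there are a constant $C_*\ge1$ and a probability measure $Q$ on $J$ with

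$$
Q\ge\bar Q/2,\qquad \sum_{k\ge2}\Omega^{-k}|\sigma_k|\le C_*Q .
$$

Let $\pi_0$ be $\alpha Q$ plus an atom of mass $1-\alpha$ at zero. If $\Omega|z|>1$, set $\pi_z=\pi_0$.

If $0<\Omega|z|\le1$, choose $z'$ of the opposite sign to $z$ with

$$
\Omega|z'|=\min\{1,\ \alpha/(C_*\Omega|z|)\}.
$$

Let $\nu_z$ be the mean-zero probability measure on $\{z,z'\}$, and let $m_k$ be its $k$th moment. Both atoms lie in $[-1/\Omega,1/\Omega]$ and $m_2=|zz'|$. Hence $|m_k|\le(\alpha/C_*)\Omega^{-k}$ for $k\ge2$. Define

$$
\pi_z=(1-\alpha)\Big(\nu_z-\sum_{k\ge2}m_k\sigma_k\Big)+\alpha Q .
$$

This measure has total mass 1 and dominates $(1-\alpha)\nu_z$, so it is a probability measure. Since $\nu_z(\{z'\})\le|z|/|z'|$,

$$
1-\pi_z(\{z\})\le\alpha+\Omega|z|+C_*\Omega^2z^2/\alpha .
$$

We have $\min\{1,|\Lambda(t)|\}\le C|t|$ for all $t$. Thus, for $z=\Lambda(t)$,

$$
1-\pi_z(\{z\})\le\alpha+C\Omega|t|+C\Omega^2t^2/\alpha .
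$$

This also holds when $z=0$, and when $\Omega|z|>1$, because then $C\Omega|t|\ge1$. The arithmetic–geometric mean inequality gives the first assertion.

For the second assertion, only $0<\Omega|z|\le1$ needs proof. Integrate the Taylor series of $g$ against $\nu_z$. The linear term vanishes, and (E.1) yields

$$
P_{\pi_z}-P_{\pi_0}=(1-\alpha)\Big(\sum_{k\ge2}m_k\varphi_k\Big)\bar P .
$$

The sum is bounded by $C\alpha e^{-L}$, while $P_{\pi_0}\ge\alpha\bar P/2$. So the likelihood ratio is within $Ce^{-L}$ of 1. The chi-square divergence, and hence the Kullback–Leibler divergence, is at most $Ce^{-2L}$. ∎

### E.2 Estimation lower bound

We use the sparse Varshamov–Gilbert lemma [16, Lemma 4.10] in the following form. For $s\le p/8$, there are $s$-sparse unit vectors $v_1,\dots,v_N$ at pairwise distance at least $1/2$, with $\log N\ge cs\log(ep/s)=cnr^2$.

Take $L=\lceil2\log(1/r)\rceil$, $\alpha=\epsilon/12$ and $\delta=c'\alpha/\omega(L)$, where $c'$ is small enough that $\delta\le B$. Draw $j$ uniformly from $\{1,\dots,N\}$ and put $\beta^*=\delta v_j$. Given $j$, draw independently

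$$
\zeta_i\sim\pi_{\Lambda(x_i^\top\beta^*)},\qquad\text{and set}\qquad \sqrt n\,\theta_i^*=\Lambda^{-1}(\zeta_i)-x_i^\top\beta^* .
$$

By Lemma 4 and (3.2), $\mathbf E\|\theta^*\|_0\le3\alpha n=o/4$ for small $c'$. Hence $\mathbf P(\|\theta^*\|_0>o)\le1/4$.

Given $j$, the responses are independent. Comparing their joint law with $P_{\pi_0}^{\otimes n}$ bounds the mutual information between $j$ and $Y$ by $Cne^{-2L}\le Cnr^4$. By Fano's inequality, every estimator $\beta^\circ$ satisfies

$$
\mathbf P(\|\beta^\circ-\beta^*\|\ge\delta/4)\ge1-\frac{Cnr^4+\log2}{cnr^2}\ge\frac34
$$

for small $c_0$. With probability at least $1/2$, this event occurs together with $\|\theta^*\|_0\le o$. Therefore $\mathcal R\ge\delta/8$, and (3.1) completes the proof. ∎

## Appendix F. Proof of Corollaries 1 and 2

For the stated $L$, we have $e^{C_1L}\le r^{-1/2}$ when $c_0$ is small. By (3.1), $\omega(L)\asymp\omega(\log(1/r))\lesssim\log(1/r)$. Hence, with constants depending on $\gamma$,

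$$
e^{C_1L}r\lesssim r^{1-\gamma/2}\le\epsilon r^{\gamma/2}\lesssim\epsilon/\omega(\log(1/r)).
$$

The exceptional events in Theorems 2 and 3 add at most $2B/p\le2Br^2$ to the risk. Together with Theorem 4, this proves Corollary 1.

If $\epsilon$ stays bounded away from zero and $r\to0$, Corollary 1 eventually applies, and $\sqrt{\log(e/\epsilon)}$ is bounded. The rate tends to zero exactly when $\omega$ is unbounded. In the continuous case $k\rho_k$ is nondecreasing, so $\rho_k\ge\rho_1/k$ and the series diverges. This proves Corollary 2. ∎
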